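\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\len}{len}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Lag}{\mathsf L}
\newcommand{\dd}{\mathsf d}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\begin{document}

\title{Milling equilibria and worst-case evacuation times in a Cucker--Smale mean field game with free final time}
\author{Claude}
\date{Autonomous unpublished manuscript}
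\maketitle

\begin{abstract}
This article studies how slow the equilibria of a variational mean field game with free final time can be. Agents leave an empty square through any point of its boundary, and pay for time, for kinetic energy, and for a Cucker--Smale interaction of strength $\lambda$ with a continuous, radial, nonincreasing kernel. Global minimizers of the potential have mean exit time at most $2$. For compactly supported kernels of sufficiently short range, we construct local minimizers in which two flocks circle each other for a time of order $\lambda$, and we prove that no equilibrium is slower in order of magnitude. For a fixed positive kernel, the worst mean exit time is instead $\lambda^{1/2}$, up to a logarithm. For the kernels $\exp(-(\abs{x}/s)^q)$ with $q \geq 1$, its supremum over the width $s$ is $\lambda^{1 - 2^{-q}}$ up to logarithms, which gives the exponent $3/4$ for Gaussian kernels. The upper bounds hold for all equilibria and all initial distributions.
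\end{abstract}

\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, are often used to describe crowds whose members anticipate each other's motion (see, e.g., \cite{LW, MS}). Santambrogio and Shim \cite{SS} introduced a game of this kind in which, as in the flocking model of Cucker and Smale \cite{CS}, agents prefer to move with the velocity of their neighbors. Other links between MFGs and flocking can be found in \cite{BC, HS}. Mazanti, Pfeiffer, and Sadeghi Arjmand \cite{MPS} extended the game of \cite{SS} to agents who leave as soon as they reach a target set. In the basic instance of their model, an agent with trajectory $\gamma$ and exit time $\tau(\gamma)$ pays
\begin{equation}
\label{eq:intro}
\frac12 \int_0^{+\infty} \abs{\dot\gamma}^2 \diff t + \frac{\tau(\gamma)}{2} + \frac{\lambda}{2} \int \int_0^{\tau(\gamma) \wedge \tau(\widetilde\gamma)} \eta(\abs{\gamma - \widetilde\gamma}) \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff t \diff Q(\widetilde\gamma),
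\end{equation}
where $Q$ is the distribution of trajectories, $\eta$ is a nonincreasing kernel, and $\lambda$ is the strength of the alignment.

It is shown in \cite{MPS} that the equilibria are the critical points of a nonconvex potential $\mathcal J$, and one of them is obtained as a global minimizer. Uniqueness is left open there, and the numerical method used, a best response algorithm, can stop at any Nash equilibrium of the $N$-player game. One would therefore like to know how much of the good behavior of global minimizers extends to the other equilibria, or at least to local minimizers. We study this question for the mean exit time, in a geometry with no obstacle and no bottleneck: the room is a square and its whole boundary is the target. Global minimizers then have mean exit time at most $2$, whatever $\lambda$ and $\eta$.

It is well known that a preference for imitation can create several equilibria (see, e.g., \cite{BF}). The inefficiency of MFG equilibria was studied in \cite{CGT} for linear-quadratic models and in \cite{CR} for second-order models. These works have a fixed time horizon. For the game \eqref{eq:intro}, we know of no earlier bound on the exit time that is valid for all equilibria, and of no earlier example of a slow equilibrium.

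Let $\mathcal T(\lambda, \eta)$ be the supremum of the mean exit time over all initial distributions and all equilibria. Our main result (Theorem~\ref{thm:rates}) gives its growth as $\lambda \to +\infty$ in the following three cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Kernel & Order of $\mathcal T$ \\
\hline
fixed and positive & $\lambda^{1/2}$, up to a logarithm \\
$\exp(-(d/s)^q)$ with $q \geq 1$, worst width $s$ & $\lambda^{1 - 2^{-q}}$, up to logarithms \\
fixed, with sufficiently small compact support & $\lambda$ \\
\hline
\end{tabular}
\end{center}
All the lower bounds except the first are obtained from local minimizers of $\mathcal J$ (for $q > 1$ in the second line). Notice that cutting off the tail of a positive kernel decreases the cost \eqref{eq:intro}, and can nevertheless raise the exponent from $1/2$ to $1$.

The slow equilibria (Theorem~\ref{thm:milling}) consist of two flocks that turn around each other many times before leaving, at a distance at which they barely interact. We call them milling equilibria, after the rotating states of swarming models \cite{DCBC}. An agent could leave an isolated flock at a cost of order $\sqrt\lambda$ by drifting away from it slowly. The second flock prevents this, because it passes on every side of the first one and runs into any agent who has drifted too far. The only way out is then a fast one, which is expensive. For short-range kernels, this gives at least $c\lambda$ equilibria with the same initial distribution. They are also strict Nash equilibria of the $N$-player game for all even $N \geq 4$.

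To construct them, we minimize an action in a homotopy class, a classical method in celestial mechanics \cite{Gordon, Montgomery}. The additional step needed in a game is to rule out deviations that leave the class. We also show that the resulting local minimizers persist when the initial distribution is perturbed, following an idea of Kohn and Sternberg \cite{KS}.

The matching upper bound (Theorem~\ref{thm:upper}) comes from an $H^1$ estimate on the value function. We obtain it by a variant of the duality computation of \cite{LL}, in which the Hamilton--Jacobi inequality is tested against $1 + \lambda\, \eta * m_t$ instead of the distribution $m_t$ of the agents. That such a smoothed density is transported by the locally averaged velocity is a familiar fact in alignment dynamics (see \cite{Shvydkoy}). We conclude by an iteration in the spirit of the hole-filling technique \cite{Widman}.

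Some restrictions should be kept in mind. We work only in dimension two, and we do not optimize numerical constants, in particular the bound on the range of compactly supported kernels. For $q > 1$, the lower bound in the second line of the table uses a width of order $(\log\lambda)^{-1/q}$. Finally, the milling equilibria start from two Dirac masses, and the neighborhood of initial distributions to which we extend the lower bound depends on $\lambda$. We do not know whether the same orders are reached from one fixed smooth density.

Section~\ref{sec:model} describes the model and recalls the results of \cite{MPS} that we use. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:milling} constructs the milling equilibria, and Section~\ref{sec:application} applies both results to the kernels in the table.

\medskip

\noindent\textbf{Notation.} We set $\Omega = (-1, 1)^2$ and write $x_1, x_2$ for the coordinates of $x \in \R^2$. The space $\Gamma = \mathcal C(\R_+; \overline\Omega)$ carries the topology of locally uniform convergence, and spaces of probability measures $\mathcal P(\cdot)$ carry the weak topology. For $m_0 \in \mathcal P(\overline\Omega)$, $\mathcal P_{m_0}(\Gamma)$ is the set of $Q \in \mathcal P(\Gamma)$ under which $\gamma(0)$ has law $m_0$. The pushforward of $\mu$ by $\Phi$ is $\Phi_\# \mu$. Unless stated otherwise, $C$ is an absolute constant whose value may change from line to line.

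\section{Evacuation game with velocity alignment}
\label{sec:model}

Our standing assumption on the interaction is the following.
\begin{enumerate}[label={\textup{(K\arabic*)}}]
\item\label{K1} $\lambda \geq 1$, and $\eta\colon \R_+ \to [0, 1]$ is continuous and nonincreasing, with $\eta(0) = 1$.
\end{enumerate}
For $\gamma, \widetilde\gamma \in \Gamma$, let $\tau(\gamma) = \inf\{t \geq 0 \mid \gamma(t) \in \partial\Omega\}$ and
\[
L(\gamma) = \frac12 \int_0^{+\infty} \abs{\dot\gamma}^2 \diff t + \frac{\tau(\gamma)}{2}, \qquad
H(\gamma, \widetilde\gamma) = \frac\lambda2 \int_0^{\tau(\gamma) \wedge \tau(\widetilde\gamma)} \eta(\abs{\gamma - \widetilde\gamma}) \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff t.
\]
Here $L(\gamma) = +\infty$ if $\gamma$ is not locally absolutely continuous, and $H(\gamma, \widetilde\gamma) = +\infty$ if $L(\gamma)$ or $L(\widetilde\gamma)$ is infinite. Note that $H(\gamma, \widetilde\gamma) \leq 2\lambda(L(\gamma) + L(\widetilde\gamma))$. The individual cost, the potential, and the mean exit time are
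\[
F(\gamma, Q) = L(\gamma) + \int H(\gamma, \cdot) \diff Q, \qquad
\mathcal J(Q) = 2 \int L \diff Q + \int H \diff(Q \otimes Q), \qquad
T(Q) = \int \tau \diff Q.
\]

\begin{definition}
An \emph{equilibrium} with initial condition $m_0$ is a measure $Q \in \mathcal P_{m_0}(\Gamma)$ with $\int F(\cdot, Q) \diff Q < +\infty$ such that $Q$-almost every $\gamma$ minimizes $F(\cdot, Q)$ among the curves starting from $\gamma(0)$. The \emph{worst-case evacuation time} is
\[
\mathcal T(\lambda, \eta) = \sup\{T(Q) \mid Q \text{ is an equilibrium for some } m_0 \in \mathcal P(\overline\Omega)\}.
\]
\end{definition}

Under \ref{K1}, this game satisfies all the hypotheses (H1)--(H8) of \cite{MPS}. The next statement gathers \cite[Theorems~3.19 and 3.23, Lemma~3.24, and Proposition~4.8]{MPS} and the tightness argument in the proof of \cite[Theorem~3.25]{MPS}.

\begin{proposition}
\label{prop:MPS}
Assume that \ref{K1} holds. Then $\mathcal J$ is lower semicontinuous on $\mathcal P(\Gamma)$ and has compact sublevel sets. If $Q, Q' \in \mathcal P_{m_0}(\Gamma)$ have finite potential, then
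\begin{equation}
\label{eq:derivative}
\frac{\mathrm d}{\mathrm d t}\Big|_{t = 0^+} \mathcal J(Q + t(Q' - Q)) = 2 \int F(\cdot, Q) \diff(Q' - Q),
\end{equation}
and $Q$ is an equilibrium if and only if this quantity is nonnegative for all such $Q'$. In particular, local minimizers of $\mathcal J$ in $\mathcal P_{m_0}(\Gamma)$ are equilibria.
\end{proposition}

Local minimizers are always understood to have finite potential. For them, the potential is determined by the mean exit time.

\begin{lemma}
\label{lem:dilation}
Assume that \ref{K1} holds and let $m_0 \in \mathcal P(\overline\Omega)$. Every local minimizer $Q$ of $\mathcal J$ in $\mathcal P_{m_0}(\Gamma)$ satisfies $\mathcal J(Q) = 2T(Q)$, and every global minimizer satisfies $T(Q) \leq 2$.
\end{lemma}

\begin{proof}
For $c > 0$, let $Q^c$ be the pushforward of $Q$ by $\gamma \mapsto \gamma(\cdot / c)$. Then $Q^c \to Q$ as $c \to 1$, and
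\begin{equation}
\label{eq:dilation}
\mathcal J(Q^c) = c\, T(Q) + c^{-1}\bigl(\mathcal J(Q) - T(Q)\bigr).
\end{equation}
Differentiating at $c = 1$ gives the first assertion. For the second one, let
\begin{equation}
\label{eq:translation}
\Phi_0(x)(t) = (\min\{x_1 + t, 1\}, x_2).
\end{equation}
Then $L(\Phi_0(x)) \leq 2$ and $H(\Phi_0(x), \Phi_0(\widetilde x)) = 0$ for all $x, \widetilde x \in \overline\Omega$, so $\mathcal J({\Phi_0}_\# m_0) \leq 4$.
\end{proof}

\section{An upper bound for all equilibria}
\label{sec:upper}

The bound of this section depends on the kernel through the number $\Theta > 0$ defined by
\begin{equation}
\label{eq:Theta}
\Theta^2 = \max_{0 \leq d \leq 2\sqrt2} \frac{\lambda^2 \eta^\sharp(d)}{1 + \lambda \eta(d)}, \qquad \text{where } \eta^\sharp(d) = \max_{0 \leq u \leq d} \eta(u)\eta(d - u).
\end{equation}
It is large when two agents who hardly interact with each other can both interact strongly with a third one. Taking $d = 0$ shows that $\lambda \leq 2\Theta^2$. Since $\eta$ is nonincreasing, we also have
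\begin{equation}
\label{eq:sharp}
\eta(\abs{x - y})\, \eta(\abs{x - \widetilde y}) \leq \eta^\sharp(\abs{y - \widetilde y}) \qquad \text{for all } x, y, \widetilde y \in \R^2.
\end{equation}
Throughout the section, we assume \ref{K1} and fix an equilibrium $Q$.

\subsection{The value function}

Let $Q_t$ be the restriction of $Q$ to $\{\tau > t\}$. For $t \geq 0$ and $x, p \in \R^2$, set
\begin{gather*}
\Lag(t, x, p) = \frac{1 + \abs{p}^2}{2} + \frac\lambda2 \int \eta(\abs{x - \gamma(t)}) \abs{p - \dot\gamma(t)}^2 \diff Q_t(\gamma), \\
R(t) = \int \Lag(t, \gamma(t), \dot\gamma(t)) \diff Q_t(\gamma), \qquad f(t) = \int_t^{+\infty} R(s) \diff s.
\end{gather*}
If $L(\omega) < +\infty$, then $F(\omega, Q) = \int_0^{\tau(\omega)} \Lag(t, \omega, \dot\omega) \diff t + \frac12 \int_{\tau(\omega)}^{+\infty} \abs{\dot\omega}^2 \diff t$. Thus $f(t)$ is the cost that remains to be paid by the population at time $t$, and $f(0) < +\infty$. By definition,
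\begin{equation}
\label{eq:R}
2R(t) = Q_t(\Gamma) + \int \abs{\dot\gamma}^2 \diff Q_t + \lambda \int \eta(\abs{\gamma - \widetilde\gamma}) \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff(Q_t \otimes Q_t),
\end{equation}
where the curves are evaluated at time $t$. In particular,
\begin{equation}
\label{eq:Lag-bound}
\Lag(t, x, p) \leq \tfrac12 + 2\lambda\abs{p}^2 + 2\lambda R(t).
\end{equation}
We define the value function on $\R_+ \times \R^2$ by
\[
V(t, x) = \inf\left\{\int_t^{t'} \Lag(s, \omega, \dot\omega) \diff s \;\middle|\; t' > t,\ \omega \in H^1([t, t']; \R^2),\ \omega(t) = x,\ \omega(t') \notin \overline\Omega\right\},
\]
and we set $V_N = \min\{V, N\}$ for $N > 0$.

\begin{lemma}
\label{lem:V}
The function $V$ is Borel measurable and vanishes for $x \notin \overline\Omega$. For all $t < t'$ and $\omega \in H^1([t, t']; \R^2)$,
\begin{equation}
\label{eq:DPP}
V_N(t, \omega(t)) \leq V_N(t', \omega(t')) + \int_t^{t'} \Lag(s, \omega, \dot\omega) \diff s.
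\end{equation}
In addition, for every $t \geq 0$, there exists $x \in \overline\Omega$ with $V(t, x) \geq f(t)$.
\end{lemma}

\begin{proof}
Let $\omega$ be a competitor for $V(t, x)$, extended as a constant before time $t$. For $(\bar t, \bar x)$ near $(t, x)$, the curve $\omega + \bar x - \omega(\bar t)$ is a competitor for $V(\bar t, \bar x)$, and its cost is continuous in $(\bar t, \bar x)$ by \eqref{eq:Lag-bound} and dominated convergence. Hence $V$ is upper semicontinuous. Constant curves on short intervals show that $V = 0$ outside $\overline\Omega$. Concatenation gives \eqref{eq:DPP} for $V$, and then for $V_N$ since $\Lag \geq 0$.

For the last assertion, we may assume that $f(t) > 0$. The integral of $\gamma \mapsto \int_t^{\tau(\gamma)} \Lag(s, \gamma, \dot\gamma) \diff s$ with respect to $Q_t$ equals $f(t)$, and $Q_t(\Gamma) \leq 1$. This function is therefore at least $f(t)$ at some optimal trajectory $\gamma$ with finite cost and $\tau(\gamma) > t$. If we had $V(t, \gamma(t)) < f(t)$, we could decrease $F(\gamma, Q)$ by following, after time $t$, a competitor stopped when it first meets $\partial\Omega$.
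\end{proof}

\subsection{A gradient estimate}

The next lemma is the main step of the upper bound.

\begin{lemma}
\label{lem:gradient}
For $N > 0$ and $0 \leq t_1 < t_2$, the distributional gradient $\nabla_x V_N$ is square integrable on $(t_1, t_2) \times \R^2$, and
\[
\int_{t_1}^{t_2} \int_{\R^2} \abs{\nabla_x V_N}^2 \diff x \diff t \leq C\Theta^2 \bigl(N + t_2 - t_1 + f(t_1) - f(t_2)\bigr).
\]
\end{lemma}

\begin{proof}
Let $w$, $\eta_\delta$, and $\Lag_\delta$ be the convolutions in $x$ of $V_N$, $\eta(\abs{\cdot})$, and $\Lag$ with a standard mollifier of radius $\delta < 1$. Then $0 \leq w \leq N$, $w$ vanishes for $x$ outside $\Omega' = (-2, 2)^2$, and $w$ is smooth in $x$ with bounded gradient. The function $\Lag_\delta$ has the same expression as $\Lag$, with the kernel $\eta_\delta$. Averaging \eqref{eq:DPP} over the translates of a curve shows that \eqref{eq:DPP} also holds for $w$ and $\Lag_\delta$.

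\emph{Step 1: An inequality along curves.} Let $\omega \in H^1([s_1, s_2]; \R^2)$ and $u(t) = w(t, \omega(t))$. By \eqref{eq:DPP}, $u$ is the sum of a nondecreasing function and an absolutely continuous one. Hence it is differentiable almost everywhere and $\int_{s_1}^{s_2} \dot u \diff t \leq u(s_2) - u(s_1) \leq N$.

Fix $p \in \mathbb Q^2$. Let $t$ be a point of differentiability of $u$ and $\omega$ which is also a Lebesgue point of $R$ and of $s \mapsto \Lag_\delta(s, \omega(s), p)$. We apply \eqref{eq:DPP} on $[t - h, t]$ to the segment that starts from $\omega(t - h)$ with velocity $p$. The function $\Lag_\delta(s, \cdot, p)$ is Lipschitz with constant $C_\delta \lambda (\abs{p}^2 + R(s))$, so we get
\[
u(t - h) \leq w(t, \omega(t - h) + hp) + h \Lag_\delta(t, \omega(t), p) + o(h).
\]
Letting $h \to 0^+$, we obtain
\begin{equation}
\label{eq:udot}
\dot u(t) \geq (\dot\omega(t) - p) \cdot \nabla w(t, \omega(t)) - \Lag_\delta(t, \omega(t), p).
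\end{equation}
For almost every $t$, this holds for all rational $p$, and thus for all $p \in \R^2$.

Consider the measure on velocities
\[
\mu_{t, x} = \delta_0 + \lambda \int \eta_\delta(x - \gamma(t))\, \delta_{\dot\gamma(t)} \diff Q_t(\gamma).
\]
Let $b = b(t, x) \in [1, 2\lambda]$ be its mass and $U = U(t, x)$ its barycenter, and set $D = D(t, x) = \iint \abs{v - \widetilde v}^2 \diff\mu_{t, x}(v) \diff\mu_{t, x}(\widetilde v)$. Then
\[
\Lag_\delta(t, x, p) = \frac12 + \frac12 \int \abs{p - v}^2 \diff\mu_{t, x}(v) = \frac12 + \frac b2 \abs{p - U}^2 + \frac{D}{4b}.
\]
The choice $p = U - \nabla w / b$ in \eqref{eq:udot} gives $\dot u \geq g(t, \omega, \dot\omega)$, where
\[
g(t, x, v) = (v - U) \cdot \nabla w + \frac{\abs{\nabla w}^2}{2b} - \frac12 - \frac{D}{4b}.
\]
On the set of times where $\omega \notin \Omega'$, we have $u = 0$ and hence $\dot u = 0$ almost everywhere. Therefore
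\begin{equation}
\label{eq:curve}
\int_{s_1}^{s_2} \mathbf 1_{\Omega'}(\omega)\, g(t, \omega, \dot\omega) \diff t \leq N.
\end{equation}

\emph{Step 2: Averaging over curves.} We use \eqref{eq:curve} for two families. The first consists of the constant curves $\omega \equiv x \in \Omega'$ on $[t_1, t_2]$, with the weight $\mathrm d x$. The second consists of the curves $\omega = \gamma + y$ on $[t_1, t_2 \wedge \tau(\gamma)]$, for $y \in (-3, 3)^2$, with the weight $\lambda \eta_\delta(y) \diff y \diff Q_{t_1}(\gamma)$. The total weight is at most $16 + 36\lambda$. All terms are integrable, since $\nabla w$ is bounded and $\int \abs{v}^2 \diff\mu_{t, x} \leq 2\lambda R(t)$. Changing variables to $x = \gamma(t) + y$ in the second family and adding the two contributions, we find
\[
\int_{t_1}^{t_2} \int_{\Omega'} \int g(t, x, v) \diff\mu_{t, x}(v) \diff x \diff t \leq 52\lambda N.
\]
The term $(v - U) \cdot \nabla w$ has zero integral with respect to $\mu_{t, x}$. Thus
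\begin{equation}
\label{eq:averaged}
\int_{t_1}^{t_2} \int_{\Omega'} \left(\frac{\abs{\nabla w}^2}{2} - \frac b2 - \frac D4\right) \diff x \diff t \leq 52\lambda N.
\end{equation}

\emph{Step 3: Estimate of $D$.} We have
\[
D \leq 2\lambda \int \abs{\dot\gamma}^2 \diff Q_t + \lambda^2 \int \eta_\delta(x - \gamma)\, \eta_\delta(x - \widetilde\gamma) \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff(Q_t \otimes Q_t).
\]
Since $\eta$ is uniformly continuous, \eqref{eq:Theta} and \eqref{eq:sharp} give
\[
\lambda^2 \eta_\delta(x - \gamma)\, \eta_\delta(x - \widetilde\gamma) \leq \Theta^2\bigl(1 + \lambda\eta(\abs{\gamma - \widetilde\gamma})\bigr) + o(1)
\]
uniformly as $\delta \to 0$. Moreover, $\int \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff(Q_t \otimes Q_t) \leq 2\int \abs{\dot\gamma}^2 \diff Q_t$. By \eqref{eq:R}, it follows that $D \leq (4\lambda + 4\Theta^2 + o(1)) R(t)$. We insert this in \eqref{eq:averaged}, use $b \leq 2\lambda \leq 4\Theta^2$, and let $\delta \to 0$. The conclusion follows from the weak lower semicontinuity of the $L^2$ norm.
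\end{proof}

\subsection{Decay of the remaining cost}

So far we have no quantitative bound on $f(0)$. None is needed, because large values of $f$ are halved in a short time.

\begin{lemma}
\label{lem:halving}
There exists an absolute constant $C_0$ with the following property. Let $B = 28\lambda^2$ or $B = C_0 \Theta^2 \log(3\lambda)$. If $N \geq \sqrt B$ and $f(t_1) \leq 2N$, then $f(t_1 + B/N) < N$.
\end{lemma}

\begin{proof}
Set $S = B/N \leq N$ and $t_2 = t_1 + S$, and suppose that $f(t_2) \geq N$. Then $\int_{t_1}^{t_2} R \diff t \leq N$. By Lemma~\ref{lem:V}, for each $t \in [t_1, t_2]$, there exists $x(t) \in \overline\Omega$ with $V(t, x(t)) \geq N$.

\medskip
\noindent\emph{Case 1: $B = 28\lambda^2$.} Divide $[t_1, t_2]$ into $\lceil 4\lambda \rceil \leq 5\lambda$ intervals of equal length $s \leq N/4$. On one of them, say $[t, t + s]$, the integral of $R$ is at most $N/(4\lambda)$. The point $x(t)$ is at distance at most $1$ from the complement of $\overline\Omega$. Leaving along a segment in time $s$, we obtain from \eqref{eq:Lag-bound} the contradiction
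\[
N \leq \frac s2 + \frac{2\lambda}{s} + \frac N2 \leq \left(\frac18 + \frac{10}{28} + \frac12\right) N < N.
\]

\noindent\emph{Case 2: $B = C_0\Theta^2\log(3\lambda)$.} We take $C_0 \geq 1024$, so that $B \geq 512$. Let $s = S/(32\lambda)$ and
\[
I = \{t \in [t_1, t_2 - s] \mid f(t) - f(t + s) \leq N/(8\lambda)\}.
\]
The integral of $f(t) - f(t + s)$ over $[t_1, t_2 - s]$ is at most $sN$. By Markov's inequality, $I$ has measure at least $S - s - 8\lambda s \geq S/2$. For $t \in I$ and $\abs{y - x(t)} \leq 1/\lambda$, we apply \eqref{eq:DPP} and \eqref{eq:Lag-bound} to the segment from $x(t)$ to $y$ and get
\[
V_N(t + s, y) \geq N - \frac s2 - \frac{2}{\lambda s} - \frac N4 \geq \left(1 - \frac1{64} - \frac{64}{B} - \frac14\right) N \geq \frac N2.
\]
On the other hand, $V_N(t + s, y) = 0$ if $\abs{y - x(t)} \geq 3$. A disk of radius $1/\lambda$ has capacity $2\pi/\log(3\lambda)$ in the concentric disk of radius $3$. Hence, for almost every $t \in I$,
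\[
\int_{\R^2} \abs{\nabla_x V_N(t + s, \cdot)}^2 \diff x \geq \frac{\pi N^2}{2\log(3\lambda)}.
\]
Integrating over $I$ and using Lemma~\ref{lem:gradient} together with $S \leq N$, we obtain $SN^2 \leq C\Theta^2 N \log(3\lambda)$. Since $SN = B$, this is a contradiction if $C_0 > C$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}
\label{thm:upper}
Assume that \ref{K1} holds and let $\Theta$ be given by \eqref{eq:Theta}. Then, for an absolute constant $C$,
\[
\mathcal T(\lambda, \eta) \leq C \min\left\{\lambda,\ \Theta\sqrt{\log(3\lambda)}\right\}.
\]
\end{theorem}

\begin{proof}
Let $B$ be either of the numbers in Lemma~\ref{lem:halving}, and choose an integer $j \geq 0$ with $f(0) \leq 2^{j + 1}\sqrt B$. We apply that lemma successively with $N = 2^j\sqrt B, 2^{j - 1}\sqrt B, \dotsc, \sqrt B$. The total time elapsed is less than $2\sqrt B$, so $f(2\sqrt B) \leq \sqrt B$. By \eqref{eq:R},
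\[
T(Q) = \int_0^{+\infty} Q_t(\Gamma) \diff t \leq 2\sqrt B + 2f(2\sqrt B) \leq 4\sqrt B. \qedhere
\]
\end{proof}

\section{Milling equilibria}
\label{sec:milling}

The construction requires the interaction to pass from strong to weak around some distance $2r$, and to be negligible at the scale of the room.
\begin{enumerate}[label={\textup{(K\arabic*)}}, start=2]
\item\label{K2} The numbers $r \in (0, 10^{-4}]$ and $\varepsilon \in (0, r/100]$ satisfy
\[
\lambda\eta(2r - 2\varepsilon) \geq \varepsilon^{-2}, \qquad \lambda\eta(2r) \leq \varepsilon, \qquad \lambda^2\eta(1) \leq \varepsilon.
\]
\end{enumerate}
The flocks will turn at a distance close to $2r$ from each other, and the cost of escaping will be governed by the value of the kernel at half that distance. We set
\begin{equation}
\label{eq:K}
K = \varepsilon^4 \lambda\, \eta(r + 50\varepsilon), \qquad a = (2r, 0), \qquad m_* = \tfrac12(\delta_a + \delta_{-a}).
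\end{equation}
Throughout the section, we assume \ref{K1} and \ref{K2}, and we fix an integer $k \geq 1$, the number of turns, such that
\begin{equation}
\label{eq:k}
1 + rk \leq 10^{-5} K.
\end{equation}

\subsection{Shortest curves with prescribed winding}

Let $n(\rho) = \sqrt{1 + \lambda\eta(2\rho)}$. For an absolutely continuous curve $\zeta$, we call $n(\abs{\zeta})\abs{\dot\zeta}$ its \emph{weighted speed} and denote the integral of this speed by $\len(\zeta)$. Let $\Lambda$ be the minimum of $\rho n(\rho)$ over $\rho \geq \varepsilon$, and let $r_*$ be a point where it is attained. By \ref{K2}, $\rho n(\rho) \geq 1$ on $[\varepsilon, r - \varepsilon]$ and $n \leq 1 + \varepsilon$ on $[r, +\infty)$. Hence
\begin{equation}
\label{eq:neck}
r - \varepsilon < r_* \leq \Lambda \leq r + \varepsilon, \qquad n(r_*) \leq 2.
\end{equation}

For $x \in [1/2, 1]$, let $\mathcal Z(x)$ be the set of absolutely continuous curves $\zeta\colon [0, S] \to \R^2$, with arbitrary $S > 0$, such that
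\[
\zeta(0) = a, \qquad \abs{\zeta} \geq \varepsilon, \qquad \zeta_1(S) = x, \qquad \abs{\theta(S) - 2\pi k} < \pi/2,
\]
where $\theta$ is the continuous argument of $\zeta$ with $\theta(0) = 0$. Let $\dd(x)$ be the infimum of $\len$ over $\mathcal Z(x)$. Since $x > 0$, these conditions are preserved under uniform limits. The infimum is thus attained, by the Arzel\`a--Ascoli theorem and the lower semicontinuity of length. Appending a horizontal segment shows that
\begin{equation}
\label{eq:d-Lip}
\abs{\dd(x) - \dd(x')} \leq n(1/2)\abs{x - x'}.
\end{equation}
We also have
\begin{equation}
\label{eq:d-bounds}
4rk \leq \Lambda(2\pi k - \pi/2) \leq \dd(x) \leq 2\pi k\Lambda + 1 + 3r.
\end{equation}
Indeed, the weighted speed is at least $\Lambda\abs{\dot\theta}$. For the last inequality, move radially from $a$ to $(r_*, 0)$, turn $k$ times on the circle of radius $r_*$, and move radially to $(x, 0)$.

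We need to know that a shortest curve never stops turning for long, and that it does not approach the walls before its end.

\begin{lemma}
\label{lem:geodesic}
Let $x \in [1 - \varepsilon, 1]$ and let $z\colon [0, S] \to \R^2$ be a minimizer for $\dd(x)$, with constant weighted speed in $[1/2, 1]$ and argument $\theta$. Let $t_z$ be the first time at which $z_1 = 1 - 4r$.
\begin{enumerate}
\item\label{geo:a} We have $\abs{z} > r - \varepsilon$ on $[0, S]$.
\item\label{geo:b} Every subinterval of $[0, S]$ of length $24\varepsilon^{-2}$ contains an interval on which $\abs{z} \leq r + 3\varepsilon$ and over which $\theta$ increases by at least $4\pi$.
\item\label{geo:c} We have $-1/2 \leq z_1 < x$ and $\abs{z_2} \leq 1/2$ on $[0, S)$, and $\abs{\theta(t_z) - 2\pi k} < \pi/2$. In particular, $z$ stays in $\Omega$, at distance at least $4r$ from $\partial\Omega$, on $[0, t_z]$.
\end{enumerate}
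\end{lemma}

\begin{proof}
We may assume that the weighted speed is $1$, provided that we prove \ref{geo:b} with the length $12\varepsilon^{-2}$. Write $\rho = \abs{z}$, so that $n(\rho)^2(\dot\rho^2 + \rho^2\dot\theta^2) = 1$ and $z$ is $1$-Lipschitz.

Both endpoints of $z$ satisfy $\rho > r_*$. If $\{\rho < r_*\}$ had a nonempty component, projecting the corresponding arc radially onto the circle of radius $r_*$ would give an arc of length $\Lambda\int\abs{\dot\theta}$. This is strictly less than the original length, because $\rho n(\rho) \geq \Lambda$ and $\rho$ is not constant on the arc. Hence $\rho \geq r_*$, and \ref{geo:a} follows from \eqref{eq:neck}.

Next, $\abs{\dot\theta} \leq 1/\max\{\Lambda, \rho\}$. The function $1 - \Lambda\dot\theta$ is therefore nonnegative and at least $1 - \Lambda/\rho$. By \eqref{eq:d-bounds},
\begin{equation}
\label{eq:excess}
\int_0^S (1 - \Lambda\dot\theta) \diff t \leq 1 + 5r, \qquad \text{and so} \qquad \abs{\{\rho \geq b\}} \leq \frac{1 + 5r}{1 - \Lambda/b} \quad \text{for all } b > \Lambda.
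\end{equation}
In particular, $\{\rho \geq r + 2\varepsilon\}$ has measure at most $2/\varepsilon$. An interval of length $4$ on which $\rho$ exceeds $r + 3\varepsilon$ somewhere meets this set in measure at least $\varepsilon$, so there are at most $2\varepsilon^{-2}$ such intervals with disjoint interiors. Every interval of length $12\varepsilon^{-2}$ thus contains an interval of length $4$ on which $\rho \leq r + 3\varepsilon$. By \eqref{eq:excess}, $\theta$ increases over it by at least $2/\Lambda \geq 4\pi$. This proves \ref{geo:b}.

For \ref{geo:c}, let $\mathcal D$ be the disk of radius $\sqrt r$ centered at the origin, which contains $a$. By \eqref{eq:excess}, $z$ spends a time at most $1 + 2\sqrt r$ outside $\mathcal D$. For any $t$, it spends a time at least $\rho(t) - \sqrt r$ outside $\mathcal D$ before $t$, and at least $x - z_1(t) - 2\sqrt r$ after $t$. Consequently,
\[
\rho \leq 1 + 3\sqrt r, \qquad \rho - z_1 \leq 6\sqrt r.
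\]
This gives $z_1 \geq -3\sqrt r$ and $z_2^2 \leq 2\rho(\rho - z_1) \leq 13\sqrt r \leq 1/4$. After $t_z$, the curve can spend a time at most $4\sqrt r$ outside $\mathcal D$, so it remains in the half-plane $\{z_1 > 0\}$. Hence $\abs{\theta - 2\pi k} < \pi/2$ on $[t_z, S]$. Finally, if $z_1(t) = x$ for some $t < S$, then $t > t_z$ and the restriction of $z$ to $[0, t]$ is a shorter element of $\mathcal Z(x)$, which is impossible.
\end{proof}

\subsection{The two-flock problem}

The potential of the measure $\frac12(\delta_\omega + \delta_{\widetilde\omega})$ is
\[
A(\omega, \widetilde\omega) = L(\omega) + L(\widetilde\omega) + \tfrac12 H(\omega, \widetilde\omega).
\]
With $y = (\omega + \widetilde\omega)/2$ and $\zeta = (\omega - \widetilde\omega)/2$, the contribution to $A$ of an interval $[0, t]$ with $t \leq \tau(\omega) \wedge \tau(\widetilde\omega)$ is
\begin{equation}
\label{eq:two-body}
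\int_0^t \left(\abs{\dot y}^2 + n(\abs{\zeta})^2\abs{\dot\zeta}^2 + 1\right) \diff s \geq 2\len(\zeta|_{[0, t]}).
\end{equation}
The contribution of later times is at least the sum of the Euclidean lengths covered by the two curves between $t$ and their exit times.

When $\eta$ is positive, one flock may prefer to leave slightly before the other. To allow for this, we define
\[
G(\xi) = \sqrt{\xi^2 + \dd(1 - \xi)^2} + \xi, \qquad E = 2\min_{0 \leq \xi \leq 1/2} G(\xi), \qquad \beta = \frac{K}{48}.
\]
By \eqref{eq:k} and \eqref{eq:d-bounds},
\begin{equation}
\label{eq:E}
E \leq 2\dd(1) \leq 13(1 + rk) < \beta/64 \leq \lambda.
\end{equation}
Let $\xi$ minimize $G$ and set $S = \sqrt{\xi^2 + \dd(1 - \xi)^2} \leq \lambda$. From $G(\xi) \leq G(0)$ and \eqref{eq:d-Lip}, we get
\[
\frac{\xi^2}{2S} \leq S - \dd(1 - \xi) \leq (n(1/2) - 1)\xi \leq \frac{\lambda\eta(1)}{2}\xi,
\]
so $\xi \leq \lambda^2\eta(1) \leq \varepsilon$.

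\begin{definition}
A \emph{reference curve} is a minimizer $z$ for $\dd(1 - \xi)$, parametrized on $[0, S]$ with constant weighted speed, where $\xi$ is a minimizer of $G$ and $S$ is as above. For $b > 0$, a pair $(\gamma, \widetilde\gamma) \in \Gamma^2$ is \emph{$b$-close} to $z$ if $\abs{\gamma - z} < b$ and $\abs{\widetilde\gamma + z} < b$ on $[0, t_z]$.
\end{definition}

Since $\dd(1 - \xi) \geq \xi$, Lemma~\ref{lem:geodesic} applies to every reference curve. We choose one of them and set
\begin{equation}
\label{eq:flocks}
\gamma^\pm(t) = \pm z(t) + (\xi t/S, 0), \qquad t \in [0, S].
\end{equation}
By Lemma~\ref{lem:geodesic}\ref{geo:c}, both curves lie in $\Omega$ for $t < S$. At time $S$, $\gamma^+$ reaches the right wall, and we keep it constant afterwards. The curve $\gamma^-$ is then at distance $2\xi$ from the left wall, and we let it move there horizontally at unit speed and stop. The pair $(\gamma^+, \gamma^-)$ is $2\varepsilon$-close to $z$, and $A(\gamma^+, \gamma^-) = 2S + 2\xi = E$.

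This value is minimal in a tube around each reference curve.

\begin{lemma}
\label{lem:tube}
Let $(\omega, \widetilde\omega) \in \Gamma^2$ start from $(a, -a)$ and be $(r - 3\varepsilon)$-close to a reference curve $z$. Then $A(\omega, \widetilde\omega) \geq E$. If equality holds, then $(\omega, \widetilde\omega)$ is $2\varepsilon$-close to some reference curve.
\end{lemma}

\begin{proof}
Assume that $A(\omega, \widetilde\omega) \leq E$, and let $y$ and $\zeta$ be as in \eqref{eq:two-body}. By Lemma~\ref{lem:geodesic}\ref{geo:c}, neither curve exits on $[0, t_z]$. On that interval, $\abs{\zeta - z} < r - 3\varepsilon < \abs{z} - 2\varepsilon$. Thus $\abs{\zeta} \geq \varepsilon$, and the arguments of $\zeta$ and $z$ differ by less than $\pi/2$. The argument of $\zeta(t_z)$ is then within $\pi$ of $2\pi k$, and hence within $\pi/2$, because $\zeta_1(t_z) \in [1 - 5r, 1]$. So $\zeta|_{[0, t_z]} \in \mathcal Z(\zeta_1(t_z))$.

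By \eqref{eq:two-body} and \eqref{eq:d-Lip}, the interval $[0, t_z]$ contributes at least $2\dd(1) - 20r \geq E - 20r$ to $A$. Therefore, from $t_z$ until their exit times, $\omega$ and $\widetilde\omega$ stay within $21r$ of $z(t_z)$ and $-z(t_z)$, respectively. In these regions, the nearest wall is the right one for $\omega$ and the left one for $\widetilde\omega$.

Let $S' = \tau(\omega) \wedge \tau(\widetilde\omega)$ and $\xi' = \abs{y_1(S')} \leq 21r$. At time $S'$ we have $\max\{\omega_1, -\widetilde\omega_1\} = 1$. It follows that $\zeta|_{[0, S']} \in \mathcal Z(1 - \xi')$, and that the distances of $\omega(S')$ and $\widetilde\omega(S')$ to $\partial\Omega$ add up to $2\xi'$. Since $y(0) = 0$, the Cauchy--Schwarz inequality yields
\[
A(\omega, \widetilde\omega) \geq \frac{\abs{y(S')}^2 + \len(\zeta|_{[0, S']})^2}{S'} + S' + 2\xi' \geq 2G(\xi') \geq E.
\]
All these inequalities must be equalities. Hence $\xi'$ minimizes $G$, $\zeta|_{[0, S']}$ is a reference curve, and $y$ is affine on $[0, S']$ with $\abs{y(S')} = \xi' \leq \varepsilon$. We conclude by noting that $\omega - \zeta = \widetilde\omega + \zeta = y$.
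\end{proof}

\subsection{The cost of escaping}

We next show that an agent who leaves the tube pays at least $\beta$, through the interaction with one flock or the other. Only the positions of the flocks are constrained in the statement, which will allow us to work in the weak topology of $\mathcal P(\Gamma)$.

\begin{lemma}
\label{lem:cage}
Let $(\gamma, \widetilde\gamma) \in \Gamma^2$ be $3\varepsilon$-close to a reference curve $z$. If $\omega \in \Gamma$ satisfies $\omega(0) = \pm a$ and $H(\omega, \gamma) + H(\omega, \widetilde\gamma) < \beta$, then $\abs{\omega \mp z} < r - 3\varepsilon$ on $[0, t_z]$.
\end{lemma}

\begin{proof}
Replacing $(\omega, \gamma, \widetilde\gamma)$ by $(-\omega, -\widetilde\gamma, -\gamma)$ if necessary, we assume that $\omega(0) = a$. Let $u = \omega - z$, and suppose that there is a first time $t_* \leq t_z$ with $\abs{u(t_*)} = r - 3\varepsilon$. Set $u_* = u(t_*)$ and $I = [\max\{0, t_* - 24\varepsilon^{-2}\}, t_*]$. None of the three curves exits on $[0, t_*]$.

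We will find $\widehat\gamma \in \{\gamma, \widetilde\gamma\}$ and $[s, s'] \subset I$ such that
\begin{equation}
\label{eq:encounter}
\abs{\omega - \widehat\gamma} \leq r + 50\varepsilon \text{ on } [s, s'], \qquad \abs{(\omega - \widehat\gamma)(s') - (\omega - \widehat\gamma)(s)} \geq \varepsilon.
\end{equation}
The Cauchy--Schwarz inequality then gives the contradiction
\[
H(\omega, \widehat\gamma) \geq \frac\lambda2\, \eta(r + 50\varepsilon)\, \frac{\varepsilon^2}{24\varepsilon^{-2}} = \beta.
\]

\noindent\emph{Case 1: $\abs{u(s) - u_*} \geq 7\varepsilon$ for some $s \in I$.} On $[s, t_*]$, the function $\omega - \gamma = u - (\gamma - z)$ has modulus at most $r$, and its values at the endpoints differ by at least $7\varepsilon - 6\varepsilon$. So \eqref{eq:encounter} holds with $\widehat\gamma = \gamma$ and $s' = t_*$.

\medskip
\noindent\emph{Case 2: $\abs{u - u_*} < 7\varepsilon$ on $I$.} Since $u(0) = 0$, we have $0 \notin I$, so $I$ has length $24\varepsilon^{-2}$. By Lemma~\ref{lem:geodesic}\ref{geo:b}, there is $s \in I$ such that $z(s)$ is a positive multiple of $-u_*$, $\abs{z(s)} \leq r + 3\varepsilon$, and $z$ makes a further full turn in $I$ after time $s$. As $\abs{z} > r - \varepsilon$, there is a first time $s' > s$ in $I$ with $\abs{z(s') - z(s)} = 11\varepsilon$. We have
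\[
\abs{2z(s) + u_*} = 2\abs{z(s)} - (r - 3\varepsilon) \leq r + 9\varepsilon, \qquad \abs{\omega - \widetilde\gamma - (2z + u_*)} < 10\varepsilon \text{ on } I.
\]
On $[s, s']$, the function $\omega - \widetilde\gamma$ thus has modulus at most $r + 41\varepsilon$, and its values at the endpoints differ by at least $22\varepsilon - 20\varepsilon$. So \eqref{eq:encounter} holds with $\widehat\gamma = \widetilde\gamma$.
\end{proof}

\subsection{Existence of slow local minimizers}

We now pass from pairs of curves to measures. Let $\mathcal G \subset \Gamma^2$ be the open set of pairs that are $2\varepsilon$-close to some reference curve. Since $t_z \leq \lambda$ for all reference curves, each pair in $\overline{\mathcal G}$ is $3\varepsilon$-close to one of them. The map $Q \mapsto Q \otimes Q$ is continuous, so the sets
\[
\mathcal O = \{Q \in \mathcal P(\Gamma) \mid (Q \otimes Q)(\mathcal G) > 1/8\} \subset \mathcal U = \{Q \in \mathcal P(\Gamma) \mid (Q \otimes Q)(\overline{\mathcal G}) \geq 1/8\}
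\]
are open and closed, respectively.

\begin{lemma}
\label{lem:local}
Every $Q \in \mathcal U \cap \mathcal P_{m_*}(\Gamma)$ satisfies $\mathcal J(Q) \geq E$. If equality holds, then $Q \in \mathcal O$.
\end{lemma}

\begin{proof}
Let $\Gamma_\pm$ be the set of $\omega \in \Gamma$ with $\omega(0) = \pm a$ and $\int H(\omega, \cdot) \diff Q < \beta/32$. For $(\omega, \widetilde\omega) \in \Gamma_+ \times \Gamma_-$, the function
\[
(\gamma, \widetilde\gamma) \mapsto H(\omega, \gamma) + H(\omega, \widetilde\gamma) + H(\widetilde\omega, \gamma) + H(\widetilde\omega, \widetilde\gamma)
\]
has integral less than $\beta/8$ with respect to $Q \otimes Q$. It is therefore less than $\beta$ at some point of $\overline{\mathcal G}$. By Lemma~\ref{lem:cage}, $(\omega, \widetilde\omega)$ is $(r - 3\varepsilon)$-close to a reference curve, so $A(\omega, \widetilde\omega) \geq E$ by Lemma~\ref{lem:tube}.

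Let $p = 1 - Q(\Gamma_+ \cup \Gamma_-)$. Since $Q(\Gamma_\pm) \leq 1/2$, we have $4Q(\Gamma_+)Q(\Gamma_-) \geq 1 - 2p$ and
\[
4\int_{\Gamma_+ \times \Gamma_-} A \diff(Q \otimes Q) \leq 2\int L \diff Q + \int_{(\Gamma_+ \cup \Gamma_-) \times \Gamma} H \diff(Q \otimes Q).
\]
The integral of $H$ over the rest of $\Gamma^2$ is at least $p\beta/32$. Hence
\[
\mathcal J(Q) - E \geq 4\int_{\Gamma_+ \times \Gamma_-} (A - E) \diff(Q \otimes Q) + p\left(\frac{\beta}{32} - 2E\right),
\]
and $\beta/32 > 2E$ by \eqref{eq:E}. This proves that $\mathcal J(Q) \geq E$. If equality holds, then $p = 0$ and $A = E$ almost everywhere on $\Gamma_+ \times \Gamma_-$, so Lemma~\ref{lem:tube} gives $(Q \otimes Q)(\mathcal G) \geq 1/4$.
\end{proof}

The previous lemmas combine into our main result on milling equilibria. As in \cite[Section~5]{MPS}, the cost of player $i$ in the $N$-player game is $L(\gamma_i) + \frac1N \sum_{j \neq i} H(\gamma_i, \gamma_j)$.

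\begin{theorem}
\label{thm:milling}
Assume that \ref{K1} and \ref{K2} hold, let $K$, $a$, and $m_*$ be given by \eqref{eq:K}, and let $k \geq 1$ be an integer with $1 + rk \leq 10^{-5}K$. Then there exist $\gamma^\pm \in \Gamma$, starting from $\pm a$, such that $Q_k = \frac12(\delta_{\gamma^+} + \delta_{\gamma^-})$ has the following properties.
\begin{enumerate}
\item\label{mill:a} Both exit times are at least $4rk$. Up to the first exit, the argument of $\gamma^+ - \gamma^-$ increases by $2\pi k$, with an error less than $\pi/2$.
\item\label{mill:b} $Q_k$ is a local minimizer of $\mathcal J$ in $\mathcal P_{m_*}(\Gamma)$, and hence an equilibrium.
\item\label{mill:c} For every even $N \geq 4$, the profile in which $N/2$ players follow each of the curves $\gamma^\pm$ is a strict Nash equilibrium of the $N$-player game.
\item\label{mill:d} If $m_j \to m_*$ in $\mathcal P(\overline\Omega)$, then, for $j$ large enough, there exist local minimizers $Q^j$ of $\mathcal J$ in $\mathcal P_{m_j}(\Gamma)$ with $T(Q^j) \to T(Q_k)$.
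\end{enumerate}
As a consequence, $\mathcal T(\lambda, \eta) \geq 10^{-5}K$ whenever $K \geq 10^6$.
\end{theorem}

\begin{proof}
Let $\gamma^\pm$ be given by \eqref{eq:flocks}. Then \ref{mill:a} follows from $\gamma^+ - \gamma^- = 2z$ and \eqref{eq:d-bounds}. Since $Q_k \in \mathcal O$ and $\mathcal J(Q_k) = E$, \ref{mill:b} follows from Lemma~\ref{lem:local} and Proposition~\ref{prop:MPS}.

For \ref{mill:c}, consider a player who starts from $a$; the argument for $-a$ is the same. Their cost for a trajectory $\omega$ is
\[
A(\omega, \gamma^-) - L(\gamma^-) + \left(\frac12 - \frac1N\right) H(\omega, \gamma^+),
\]
which equals $E - L(\gamma^-)$ for $\omega = \gamma^+$. Suppose that $\omega$ does at least as well. Then $H(\omega, \gamma^+) + H(\omega, \gamma^-) \leq 4E < \beta$, so Lemmas~\ref{lem:cage} and \ref{lem:tube} give $A(\omega, \gamma^-) \geq E$. This forces $H(\omega, \gamma^+) = 0$. Since $\eta$ is positive near $0$, the curves $\omega$ and $\gamma^+$ coincide up to their common exit time. Any later motion has a positive cost, so $\omega = \gamma^+$.

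For \ref{mill:d}, define $\Phi\colon \overline\Omega \to \Gamma$ by
\[
\Phi(x)(t) = \gamma^\pm(t) + (x \mp a)\max\{0, 1 - t/t_z\} \qquad \text{if } \abs{x \mp a} < \varepsilon,
\]
and by the map \eqref{eq:translation} elsewhere. For $\abs{x \mp a} < \varepsilon$, the curve $\Phi(x)$ has the same exit time as $\gamma^\pm$. The functions $L(\Phi(x))$ and $H(\Phi(x), \Phi(\widetilde x))$ are thus bounded, and they are continuous at the points where $x, \widetilde x \in \{a, -a\}$. Hence $\Phi_\# m_j \to Q_k \in \mathcal O$ and $\mathcal J(\Phi_\# m_j) \to E$.

For large $j$, Proposition~\ref{prop:MPS} therefore provides a minimizer $Q^j$ of $\mathcal J$ on the closed set $\mathcal U \cap \mathcal P_{m_j}(\Gamma)$, with $\limsup_j \mathcal J(Q^j) \leq E$. The sequence $(Q^j)$ is relatively compact, and its limit points belong to $\mathcal U \cap \mathcal P_{m_*}(\Gamma)$ and have potential at most $E$. By Lemma~\ref{lem:local}, they have potential $E$ and lie in $\mathcal O$. It follows that $\mathcal J(Q^j) \to E$ and that $Q^j \in \mathcal O$ for large $j$. Then $Q^j$ is a local minimizer, and Lemma~\ref{lem:dilation} gives $T(Q^j) \to E/2 = T(Q_k)$.

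The last assertion follows from \ref{mill:a} and \ref{mill:b} with the largest admissible $k$.
\end{proof}

\begin{remark}
By \ref{mill:c}, milling equilibria are fixed points of the best response algorithm \cite[Algorithm~1]{MPS}. Their potential is at least $8rk$, whereas the minimum of the $N$-player potential is at most $4$ by \eqref{eq:translation}. By \ref{mill:d}, the lower bound on $\mathcal T$ does not depend on allowing atoms, since the measures $m_j$ can be taken with smooth positive densities.
\end{remark}

\section{Application to the usual kernels}
\label{sec:application}

A fixed positive kernel does not satisfy \ref{K2} for large $\lambda$, so we first give a lower bound that covers this case.

\begin{proposition}
\label{prop:positive}
Assume that \ref{K1} holds and that $\eta_0 = \eta(2\sqrt2) > 0$. Then $\mathcal T(\lambda, \eta) \geq \sqrt{\lambda\eta_0/8}$.
\end{proposition}

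\begin{proof}
Let $m_0 = \delta_0$, and let $Q$ minimize $\mathcal J$ among the elements of $\mathcal P_{m_0}(\Gamma)$ that are invariant under $\gamma \mapsto -\gamma$. As $F(-\gamma, Q) = F(\gamma, Q)$, the right-hand side of \eqref{eq:derivative} is unchanged when $Q'$ is replaced by its symmetrization. It is thus nonnegative, and $Q$ is an equilibrium. Time dilations preserve the symmetry, so \eqref{eq:dilation} gives $\mathcal J(Q) = 2T(Q)$. In particular, $\int H \diff(Q \otimes Q) \leq T(Q)$.

With $Q_t$ as in Section~\ref{sec:upper}, let $M(t) = Q_t(\Gamma)$ and $e(t) = \int \abs{\dot\gamma(t)}^2 \diff Q_t$. By symmetry, $\int \dot\gamma(t) \diff Q_t = 0$, so $\int \abs{\dot\gamma - \dot{\widetilde\gamma}}^2 \diff(Q_t \otimes Q_t) = 2Me$. Hence $\lambda\eta_0 \int_0^{+\infty} Me \diff t \leq T(Q)$. Let $t_*$ be the first time at which $M \leq 1/2$, so that $t_* \leq 2T(Q)$. By that time, at least half of the agents have exited, each after covering a distance at least $1$. Therefore
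\[
\frac12 \leq \int_0^{t_*} \sqrt{Me} \diff t \leq \sqrt{\frac{t_* T(Q)}{\lambda\eta_0}} \leq T(Q)\sqrt{\frac{2}{\lambda\eta_0}}. \qedhere
\]
\end{proof}

We conclude with the growth rates announced in the introduction.

\begin{theorem}
\label{thm:rates}
The following estimates hold for all sufficiently large $\lambda$. The threshold on $\lambda$ and the constants $c, C > 0$ depend only on $\eta$ in \ref{rate:a} and \ref{rate:b}, and only on $q$ in \ref{rate:c}.
\begin{enumerate}
\item\label{rate:a} Let $\eta$ be as in \ref{K1}, with $\{\eta > 0\} = [0, \sigma)$ and $\sigma \leq 2 \cdot 10^{-4}$. Then
\[
c\lambda \leq \mathcal T(\lambda, \eta) \leq C\lambda.
\]
Moreover, $\mathcal J$ has at least $c\lambda$ local minimizers with initial condition $\frac12(\delta_{(\sigma, 0)} + \delta_{(-\sigma, 0)})$.
\item\label{rate:b} Let $\eta$ be as in \ref{K1}, with $\eta(2\sqrt2) > 0$. Then
\[
c\sqrt\lambda \leq \mathcal T(\lambda, \eta) \leq C\sqrt{\lambda\log\lambda}.
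\]
\item\label{rate:c} Let $q > 0$, $\eta_s(d) = \exp(-(d/s)^q)$, and $\alpha = \max\{1/2, 1 - 2^{-q}\}$. Then
\[
\lambda^\alpha (\log\lambda)^{-C} \leq \sup_{s > 0} \mathcal T(\lambda, \eta_s) \leq C\lambda^\alpha\sqrt{\log\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For \ref{rate:a}, take $r = \sigma/2$ and $\varepsilon = r/100$. Then \ref{K2} holds for large $\lambda$, and $K = \varepsilon^4\eta(3\sigma/4)\lambda$. The result follows from Theorems~\ref{thm:upper} and \ref{thm:milling}, since the measures $Q_k$ are distinguished by their numbers of turns.

For \ref{rate:b}, we have $\Theta^2 \leq \lambda/\eta(2\sqrt2)$, and we apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:positive}.

For \ref{rate:c} with $q \leq 1$, the subadditivity of $d \mapsto d^q$ gives $\eta_s^\sharp \leq \eta_s$, so $\Theta^2 \leq \lambda$ for every $s$. The upper bound follows from Theorem~\ref{thm:upper}, and the lower bound from \ref{rate:b} with $s = 1$.

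Let now $q > 1$ and $\kappa = 2^{1 - q} \in (0, 1)$. By convexity, $\eta_s^\sharp(d) = \eta_s(d/2)^2 = \eta_s(d)^\kappa$. Hence, for every $s$,
\[
\Theta^2 = \lambda^{2 - \kappa} \max_{0 \leq d \leq 2\sqrt2} \frac{(\lambda\eta_s(d))^\kappa}{1 + \lambda\eta_s(d)} \leq \lambda^{2 - \kappa} = \lambda^{2\alpha},
\]
and Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, take $r = 10^{-4}$ and $\varepsilon = \log\log\lambda/\log\lambda$, so that $\lambda^\varepsilon = \log\lambda$. Choose $s$ with $\lambda\eta_s(2r) = \varepsilon$, that is,
\[
s = 2r\bigl(\log(\lambda/\varepsilon)\bigr)^{-1/q}, \qquad \eta_s(d) = (\varepsilon/\lambda)^{(d/(2r))^q}.
\]
For large $\lambda$, we have $\varepsilon \leq r/100$, $\lambda^2\eta_s(1) \leq \lambda^2(\varepsilon/\lambda)^2 \leq \varepsilon$, and
\[
\lambda\eta_s(2r - 2\varepsilon) \geq \lambda(\varepsilon/\lambda)^{1 - \varepsilon/r} \geq \varepsilon(\log\lambda)^{1/r} \geq \varepsilon^{-2}.
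\]
So \ref{K2} holds. In addition, $((r + 50\varepsilon)/(2r))^q \leq 2^{-q} + C\varepsilon \leq 1$, and thus
\[
K = \varepsilon^4\lambda\, \eta_s(r + 50\varepsilon) \geq \varepsilon^5\lambda^{1 - 2^{-q} - C\varepsilon} \geq \lambda^\alpha(\log\lambda)^{-C - 5}.
\]
The conclusion follows from Theorem~\ref{thm:milling}, after increasing $C$.
\end{proof}

\begin{remark}
The algebraic kernels $\eta(d) = (1 + d^2/s^2)^{-b}$ of \cite{CS}, with $b > 0$, satisfy $\eta^\sharp(d) \leq \eta(d/2) \leq 4^b\eta(d)$. Theorem~\ref{thm:upper} then gives $\mathcal T(\lambda, \eta) \leq C\,2^b\sqrt{\lambda\log(3\lambda)}$ for every width $s$. For these kernels, unlike Gaussian ones, no choice of the width raises the exponent above $1/2$.
\end{remark}

\end{document}
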